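\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\R{{\bf R}}\def\C{{\bf C}}\def\Z{{\bf Z}}
\def\LL{{\cal L}}\def\TT{{\cal T}}\def\PP{{\cal P}}\def\KK{{\cal K}}
\def\MM{{\sf M}}\def\e{\varepsilon}\def\om{\omega}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mes}{mes}

\title{Recovery from a single branch for processes with periodic spectrum gaps on spatial graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A process on a spatial graph can be described by finitely many branches, each a function on the real line, that coincide on prescribed sets. We ask when one branch determines the others, given that the branches have periodic spectrum gaps. If the graph is also periodic, and the product of the two periods is an irrational multiple of $2\pi$, we find an exact formula for the number of degrees of freedom left undetermined. It holds for arbitrary measurable gluing sets and gaps, and it gives a necessary and sufficient condition of uniqueness. For non-periodic graphs, the same condition is necessary for stable recovery. If the gluing sets and gaps are unions of intervals, it is sufficient with an explicit margin, which is small when the intervals are long. When one pair of branches is glued at a time and the gaps are common, the condition is the Tutte--Nash-Williams criterion for packing spanning trees. We derive a sampling theorem and a recovery theorem for compact graphs formed by circles of equal length.
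\end{abstract}

\section{Introduction}
Signals whose time domain splits and merges can be regarded as functions on spatial, or metric, graphs. One way to define their bandwidth uses the Laplacian of the graph \cite{Pes}. Dokuchaev \cite{D17,D22} proposed another way, which keeps the ordinary Fourier transform. The graph is covered by $m$ copies of the real line. A process is a set of branches $x_1,\dots,x_m$ such that $x_d=x_k$ on given gluing sets $I_{d,k}$, and each branch has its own spectrum gap $G_d$. He showed that one branch determines the others if they can be reached along chains in which, at every link, the gluing set and the gap have positive measure and one of them contains a half-line. Compact graphs were left open.

In that argument each branch is recovered from one neighbour, and the cycles of the graph play no role. The argument does not apply if no gluing set and no gap contains a half-line. The following example shows that the cycles then matter.
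\begin{itemize}
\item Suppose that $m$ targets travel together in pairs, one pair at a time, and that each pair takes an equal share of a repeated schedule. Only the first target is observed. The tracks of the others have spectra in a periodic set of density $\beta$, and the product of the two periods is an irrational multiple of $2\pi$. A single track is determined by its meetings with the observed one only if $\beta\le 2/(m(m-1))$. However, we will see that all tracks are determined jointly exactly when $\beta\le 1/(m-1)$.
\end{itemize}

Let us recall what is known without branching. Landau's density condition \cite{La} is necessary for stable sampling, but it is not sufficient for disconnected spectra. It becomes essentially sufficient for the universal sampling sets of Olevskii and Ulanovskii \cite{OU08} and for the simple quasicrystals of Matei and Meyer \cite{MM}. Universal uniqueness sets for measurable spectra are constructed in \cite{BFLT}. On a cyclic group of prime order, uniqueness is decided exactly by counting the equations and the unknowns \cite{Tao}.

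For branched processes, no single count can be the answer, because one part of the system may be overdetermined while another is not. We show that the count has to be made inside every fixed linear subspace $U\subset\C^m$ of values of the branches. For periodic graphs and gaps under the irrationality assumption, there is no other obstruction: the number of undetermined degrees of freedom equals the largest of these counts (Theorem \ref{ThExact}). For non-periodic graphs and periodic gaps made of intervals, the same counts govern stable recovery, up to an explicit margin (Theorem \ref{ThStable}). If only one group of branches is glued at a time, the counts reduce to inequalities over partitions of the set of branches (Theorem \ref{ThPart}). Throughout, the branches are glued without delays or filters.

The case $m=1$ is close to the universal sampling results just cited. The subject of this paper is the case $m>1$, for which we know of no earlier criterion of this kind. Our main tool is a determinant of shifted functions. It is an analogue, for entire functions, of the folded Wronskian of Guruswami and Kopparty \cite{GK}, and its use for several bands is in the spirit of the Roos bound for cyclic codes \cite{Roos}. Conditions indexed by subspaces are familiar from Brascamp--Lieb inequalities and from coding theory \cite{BCDZ}. The passage from subspaces to partitions follows an idea of Chen and Zhang \cite{CZ}.

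Section \ref{SecD} gives the definitions. The main results are stated in Section \ref{SecM} and applied to sampling and to compact graphs in Section \ref{SecA}. All proofs are collected in Section \ref{SecP}. Open questions are discussed in Section \ref{SecC}.

\section{Definitions and background facts}\label{SecD}
For $x\in L_2(\R;\C^m)$, we write $X(\om)=\int e^{-i\om t}x(t)dt$. For $y\in\ell_2(\Z;\C^m)$, we write $\widehat y(\xi)=\sum_n y(n)e^{-in\xi}$; this is a function on the circle $\R/2\pi\Z$. Intervals in gluing sets, gaps and spectra are taken closed on the left and open on the right.

\begin{definition}
Let $\Gamma$ be a set of pairs $(d,k)$ of distinct elements of $\{1,\dots,m\}$, let $I_{d,k}\subset\R$ be Borel sets, and let $\TT=(\Gamma,I)$. A process $x\in L_2(\R;\C^m)$ is {\em $\TT$-branched} if $x_d=x_k$ a.e. on $I_{d,k}$ for all $(d,k)\in\Gamma$. It {\em has the gaps} $G=(G_1,\dots,G_m)$ if $X_d=0$ a.e. on the Borel set $G_d$ for all $d$.
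\end{definition}
This is the model of \cite{D22} with identity gluing operators and with general sets. At time $t$, the pairs $(d,k)$ such that $t\in I_{d,k}$ generate an equivalence relation on the branches. Its classes are the edges of the spatial graph that lie over $t$.

It will be useful to allow arbitrary linear relations.
\begin{definition}
Let $E$ be a subspace of $\C^m$. A {\em pattern} in $E$ is a Borel map from $\R$ to a finite set of subspaces of $E$. For patterns $V,W$, let
$$\LL(V,W)=\{x\in L_2(\R;E):\ x(t)\in V(t)\hbox{ a.e.},\ \ X(\om)\in W(\om)\hbox{ a.e.}\}.$$
The pair $(V,W)$ is {\em stable} if there is a constant $C$ such that
$$\|x\|^2\le C^2\int\dist(x(t),V(t))^2dt$$
for all $x\in L_2(\R;E)$ with $X(\om)\in W(\om)$ a.e.
\end{definition}

Let $V_\TT(t)$ be the set of $u\in\C^m$ such that $u_d=u_k$ whenever $t\in I_{d,k}$. Let $W_G(\om)$ be the set of $u$ such that $u_d=0$ whenever $\om\in G_d$. Then $\LL(V_\TT,W_G)$ is the space of $\TT$-branched processes with the gaps $G$. To describe recovery from the first branch, put
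$$E^0=\{u:\ u_1=0\},\qquad V^0=V_\TT\cap E^0,\qquad W^0=W_G\cap E^0.$$
By linearity, these processes are determined by $x_1$ if and only if $\LL(V^0,W^0)=\{0\}$. Further, $(V^0,W^0)$ is a stable pair in $E^0$ if and only if, for some $C$ and all $x$ with the gaps $G$,
\begin{equation}\label{rec}
\|x\|\le C\Bigl(\|x_1\|+\sum_{(d,k)\in\Gamma}\|x_d-x_k\|_{L_2(I_{d,k})}\Bigr).
\end{equation}
To see this, consider the process $(0,x_2,\dots,x_m)$, and note that for $u\in E^0$ the distance to $V^0(t)$ is comparable with the sum of $|u_d-u_k|$ over the pairs glued at time $t$. Thus stability means robustness to errors both in the observations and in the gluing.

For a bounded measurable real function $g$, let
$$\MM g=\lim_{T\to\infty}\,\sup_{s}\frac1T\int_s^{s+T}g(t)dt.$$
The limit exists by subadditivity. It is the usual mean if $g$ is periodic. The density of a set is $\MM$ of its indicator.

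\begin{definition}
The {\em excess} of a subspace $U\subset E$ with respect to $(V,W)$ is
$$\rho(U)=\MM\dim(U\cap V)+\MM\dim(U\cap W)-\dim U.$$
\end{definition}
The excess takes finitely many values, and $\rho(\{0\})=0$. For periodic patterns, it is the mean number of unknowns minus the mean number of equations, for processes with values in $U$.

A {\em step pattern} is a pattern $V$ that is constant on the intervals between consecutive break points and for which
$$\nu(V)=\lim_{T\to\infty}\,\sup_s\frac1T\,\#\{\hbox{break points in }(s,s+T]\}<\infty .$$

We use the same definitions for sequences. Then $V$ is defined on $\Z$, $W$ is defined on the circle, and integrals over time are replaced by sums.

\subsection*{Degrees of freedom}
Suppose that $W$ has a period $b$, and let $\tau=2\pi/b$. For $s\in\R$, put
$$x_s(n)=x(s+n\tau),\qquad V_s(n)=V(s+n\tau).$$
Let $K_s$ be the space of all $y\in\ell_2(\Z;E)$ such that $y(n)\in V_s(n)$ for all $n$ and $\widehat y(\xi)\in W(\xi/\tau)$ a.e. Let $P_s$ be the orthogonal projection onto $K_s$, with matrix entries $P_s(n,k):E\to E$. If $V$ has a period $a$, we define
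$$\Dim\LL(V,W)=\frac1a\int_0^a\tr P_s(0,0)\,ds.$$
This is the von Neumann dimension, that is, the mean number of degrees of freedom per sample. For example, it equals $\MM\dim V$ if $W\equiv E$. The following properties are standard.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(i)] We have $X(\om)\in W(\om)$ a.e. if and only if $\widehat{x_s}(\xi)\in W(\xi/\tau)$ for a.e. $(s,\xi)$.
\item[(ii)] For periodic patterns, $\LL(V,W)=\{0\}$ if and only if $\Dim\LL(V,W)=0$.
\item[(iii)] If $V$ or $W$ is changed on a set of density $\e$, keeping its period, then $\Dim\LL(V,W)$ changes by at most $m\e$.
\end{enumerate}
\end{proposition}

\section{Main results}\label{SecM}
We begin with the statement for sequences on which the other results rest. Call a pattern $V$ on $\Z$ {\em $\delta$-regular} if there is a set $Q$ generating the group $\Z$ such that, for each $q\in Q$, the set $\{n:V(n+q)\ne V(n)\}$ has density at most $\delta$.

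\begin{lemma}\label{LDet}
Let $V$ be a $\delta$-regular pattern on $\Z$. Let the circle be divided into $J$ arcs, and let $W$ be constant on each of them. Suppose that $y\in\ell_2(\Z;E)$ is non-zero, that $\widehat y(\xi)\in W(\xi)$ a.e., and that $y(n)\in V(n)$ for all $n\le n_0$. Then the span $U$ of the values of $y$ satisfies
$$\rho(U)\ge -Jm^2\delta .$$
\end{lemma}

In the next theorem, the graph need not be periodic.
\begin{theorem}\label{ThStable}
Let $V$ and $W$ be patterns in $E$, and let $W$ have a period $b$.
\begin{enumerate}
\item[(i)] If $(V,W)$ is stable, then $\rho(U)\le0$ for all subspaces $U\subset E$.
\item[(ii)] If $V$ and $W$ are step patterns and
\begin{equation}\label{margin}
\rho(U)<-6\pi m^2\,\nu(V)\,\nu(W)\quad\hbox{for all }U\neq\{0\},
\end{equation}
then $(V,W)$ is stable.
\item[(iii)] If $V$ and $W$ are step patterns, $V$ has a period $a$ such that $ab/(2\pi)$ is irrational, and $\rho(U)<0$ for all $U\ne\{0\}$, then $(V,W)$ is stable.
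\end{enumerate}
Moreover, under the assumptions of (ii) or (iii), let $x\in L_2(\R;E)$ be such that $X(\om)\in W(\om)$ a.e. and $x(t)\in V(t)$ for a.e. $t<t_0$. Then $x=0$.
\end{theorem}
For the pair $(V^0,W^0)$, statements (ii) and (iii) give estimate (\ref{rec}). The last statement is about extrapolation: the past $x_1|_{t<t_0}$ of the observed branch determines $x_2,\dots,x_m$ on the whole line.

\begin{remark}\label{RSym}
Stability means that the subspace defined by $V$ and the subspace defined by $W$ make a positive angle. This property is symmetric. Hence the statements about stability also hold with time and frequency interchanged, that is, for periodic graphs and non-periodic gaps.
\end{remark}

Our main result is an exact formula. It requires no regularity of the sets, and it includes the critical case.
\begin{theorem}\label{ThExact}
Let $V$ and $W$ be patterns in $E$ with periods $a$ and $b$, where $ab/(2\pi)$ is irrational. Then
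\begin{equation}\label{main}
\Dim\LL(V,W)=\max_{U\subset E}\Bigl[\MM\dim(U\cap V)+\MM\dim(U\cap W)-\dim U\Bigr].
\end{equation}
There is a smallest subspace at which the maximum is attained. It is also the smallest subspace in which all processes from $\LL(V,W)$ take their values a.e.

In particular, for gluing sets and gaps with these periods, the $\TT$-branched processes with the gaps $G$ are determined by their first branch if and only if the excess for $(V^0,W^0)$ satisfies $\rho(U)\le0$ for all $U\subset E^0$.
\end{theorem}
The theorem also describes partial recovery. A branch $x_d$ is determined by $x_1$ exactly when the coordinate $u_d$ vanishes on the smallest maximizing subspace.

\begin{remark}
The irrationality assumption cannot be dropped. Let $\tau/a=2\pi/(ab)$ be a fraction with denominator $N$, and let $m=1$. Let $V=\C$ on $[0,(N-1+\e)a/N)+a\Z$, let $W=\C$ on $[0,\e b)+b\Z$, and let both patterns be $\{0\}$ elsewhere. For $0\le s<\e a/N$ we have $V_s\equiv\C$, so that $K_s\ne\{0\}$. Hence $\LL(V,W)\ne\{0\}$, although $\rho(\C)\le-1/N+2\e$. If $ab=2\pi N$, then $\nu(V)\nu(W)=2/(\pi N)$. Therefore the dependence of the margin (\ref{margin}) on $\nu(V)\nu(W)$ is of the right order.
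\end{remark}

\begin{remark}
The inequality $\ge$ in (\ref{main}) comes from counting dimensions. So the theorem says that the intersection is as small as the distributions of $V$ and $W$ permit. An analogous minimality property is known for freely independent variables \cite{ACSY}.
\end{remark}

For many graphs, the criterion is purely combinatorial.
\begin{condition}\label{cond}
For every $t$, at most one edge over $t$ is shared by several branches.
\end{condition}
For a partition $\PP$ of $\{1,\dots,m\}$, let $U_\PP$ be the space of all $u\in E^0$ that are constant on each class of $\PP$. Its dimension is $|\PP|-1$.

\begin{theorem}\label{ThPart}
Let Condition \ref{cond} hold, and let $\rho$ be the excess for $(V^0,W^0)$. For every $U\subset E^0$, there is a partition $\PP$ such that $\dim U_\PP=\dim U$ and $\rho(U_\PP)\ge\rho(U)$. Hence, in the inequalities of Theorem \ref{ThStable} and in formula (\ref{main}), it suffices to consider the subspaces $U_\PP$.
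\end{theorem}

Suppose that the sets $I_{d,k}$ are $a$-periodic and pairwise disjoint, with densities $c_{d,k}$. Let $c(\PP)$ be the sum of $c_{d,k}$ over the pairs that join different classes of $\PP$. The number
$$\sigma(\TT)=\min_{|\PP|\ge2}\frac{c(\PP)}{|\PP|-1}$$
is the {\em strength} of the weighted graph $(\Gamma,c)$. By the theorem of Tutte \cite{Tu} and Nash-Williams \cite{NW}, it is the largest total weight that can be given to spanning trees of $\Gamma$ so that the trees containing $(d,k)$ weigh at most $c_{d,k}$.

\begin{corollary}\label{CTree}
For such $\TT$, let $G_2=\dots=G_m$ be a $b$-periodic set of density $1-\beta$, where $ab/(2\pi)$ is irrational. Then
$$\Dim\LL(V^0,W^0)=\max_\PP\bigl[\beta(|\PP|-1)-c(\PP)\bigr].$$
The processes are determined by their first branch if and only if $\beta\le\sigma(\TT)$.
\end{corollary}

\begin{example}{\rm
In the example from the Introduction, $\Gamma$ is the complete graph and $c_{d,k}=2/(m(m-1))$. The partition into singletons gives $\sigma(\TT)\le1/(m-1)$. Equal weights on all spanning trees give the reverse inequality. The case of two branches gives the threshold $c_{1,d}$ for recovery of $x_d$ from its meetings with $x_1$ alone. Thus joint recovery allows a spectrum that is $m/2$ times larger. The class of processes is non-trivial: if $G_1=\emptyset$, then (\ref{main}) with $U=\C^m$ gives $\Dim\LL(V_\TT,W_G)\ge(m-1)\beta$.}
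\end{example}

\begin{example}{\rm
Without Condition \ref{cond}, partitions are not enough. Consider four routes through a chain of loops. Let $x_1=x_2$ and $x_3=x_4$ on the first half of each period, and let $x_1=x_3$ and $x_2=x_4$ on the second half. Let $G_2=G_3$ have density $1/4$, and let $G_4\supset G_2$ have density $2/3$, with periods as in Theorem \ref{ThExact}. A direct check of the 14 partitions with $|\PP|\ge2$ gives $\rho(U_\PP)\le-1/6$. However, the subspace $\{u\in E^0: u_4=u_2+u_3\}$ has excess $1/12$. Therefore $x_1$ does not determine the process.}
\end{example}

Finally, we find the smallest gaps that make a periodic graph recoverable. Let $e(t)$ be the number of edges over $t$ that do not lie on the first branch.
\begin{corollary}\label{COpt}
Let $\TT$ be any $a$-periodic graph, let $ab/(2\pi)$ be irrational, and let $G_1=\emptyset$. Consider all $b$-periodic gaps $G_2,\dots,G_m$ for which the processes are determined by their first branch. The minimum of the sum of their densities equals $\MM e$. For any gaps attaining this minimum, the first branches of the processes are dense in $L_2(\R)$.
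\end{corollary}

\section{Applications: sampling theorem and compact graphs}\label{SecA}
Distinct band-limited branches cannot coincide on an interval, but they can share their samples there. This leads to the following sampling theorem.

\begin{theorem}\label{ThSamp}
Let the sets $I_{d,k}$ be $a$-periodic, with finitely many intervals per period, and let $\tau>0$ be such that $\tau/a$ is irrational. Let $S_d\subset[-\pi/\tau,\pi/\tau)$ be finite unions of intervals. Let $G_d$ be the complement of $S_d+(2\pi/\tau)\Z$, and let $\rho$ be the excess for $(V^0,W^0)$. Consider all $x\in L_2(\R;\C^m)$ such that $X_d$ is supported in $S_d$ for each $d$.
\begin{enumerate}
\item[(i)] If $\rho(U)<0$ for all $U\ne\{0\}$, then there is $C$ such that
\begin{equation}\label{samp}
\|x\|^2\le C\Bigl(\sum_{n\in\Z}|x_1(n\tau)|^2+\sum_{(d,k)\in\Gamma}\ \sum_{n\tau\in I_{d,k}}|x_d(n\tau)-x_k(n\tau)|^2\Bigr).
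\end{equation}
Moreover, among the processes with $x_d(n\tau)=x_k(n\tau)$ for $n\tau\in I_{d,k}$, the branches $x_2,\dots,x_m$ are determined by $\{x_1(n\tau)\}_{n\le n_0}$, for any $n_0$.
\item[(ii)] If $\rho(U)>0$ for some $U$, then (\ref{samp}) fails for every $C$.
\end{enumerate}
\end{theorem}
Suppose, in addition, that the sets $I_{d,k}$ are disjoint, that $\sigma(\TT)>0$, and that $S_2=\dots=S_m=S$. Then (\ref{samp}) holds if
$$\frac1\tau>\frac{\mes S}{2\pi\,\sigma(\TT)},$$
and it fails under the opposite strict inequality. In this setting, the critical sampling rate is the Landau rate divided by the strength of the graph.

Next, consider a compact graph formed by $m$ circles $\R/2\pi\Z$ that are glued along finite unions of arcs $I_{d,k}$. A process $x\in L_2(\R/2\pi\Z;\C^m)$ is said to have the gaps $G$ if the $n$th Fourier coefficient of $x_d$ vanishes for all $n\in G_d\cap\Z$ and all $d$.

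\begin{theorem}\label{ThComp}
Let the sets $G_d\subset\R$ have a common irrational period, with finitely many intervals per period. Let $\rho$ be the excess for $(V^0,W^0)$. If $\rho(U)<0$ for all $U\ne\{0\}$, then (\ref{rec}) holds, with the norms taken over the circle, for all processes with the gaps $G$. If $\rho(U)>0$ for some $U$, then no such estimate holds.
\end{theorem}

\section{Proofs}\label{SecP}
{\em Proof of Proposition \ref{prop}.}
(i) The map $x\mapsto\{x_s\}_{0\le s<\tau}$ is unitary onto $L_2([0,\tau);\ell_2)$. The Fourier multiplier $e^{ik\tau\om}$ is a shift by $k\tau$, so it acts on each $x_s$ as the multiplier $e^{ik\xi}$. Fej\'er means converge boundedly a.e. Hence any bounded $b$-periodic matrix multiplier $H(\om)$ acts on a.e. $x_s$ as the multiplier $H(\xi/\tau)$. It remains to take for $H(\om)$ the projection onto $W(\om)^\perp$.

It follows that the projection onto $\LL(V,W)$ acts on $x_s$ as $P_s$.

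(ii) Consider the essentially bounded measurable families $T=\{T_s\}_{s\in\R}$ of operators on $\ell_2(\Z;E)$ such that $T_{s+a}=T_s$ and $T_{s+\tau}(n,k)=T_s(n+1,k+1)$ a.e. They form a von Neumann algebra, which contains $\{P_s\}$. Put $\Tr T=a^{-1}\int_0^a\tr T_s(0,0)ds$. Since $T_s(n,0)=T_{s+n\tau}(0,-n)$, we have
$$\Tr T^*T=\frac1a\int_0^a\sum_n\|T_s(n,0)\|_{HS}^2\,ds=\Tr TT^*,$$
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. This number vanishes only if $T=0$. So $\Tr$ is a faithful trace, and (ii) follows.

(iii) For a family $A$ of closed subspaces whose projections belong to this algebra, let $\Dim A$ be the trace of these projections. The Kaplansky formula \cite[Theorem 6.1.7]{KR} gives
\begin{equation}\label{kap}
\Dim(A\cap B)+\Dim\overline{A+B}=\Dim A+\Dim B .
\end{equation}
The families defined by $V$ alone and by $W$ alone have dimensions $\MM\dim V$ and $\MM\dim W$. Let $V'$ be the changed pattern. Take $A=\{K_s\}$, and let $B$ be defined by $V\cap V'$ alone. Both lie in the family defined by $V$. Hence
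$$\Dim\LL(V',W)\ge\Dim(A\cap B)\ge\Dim\LL(V,W)+\MM\dim(V\cap V')-\MM\dim V .$$
The last two terms sum to at least $-m\e$. The reverse inequality and the case of $W$ are obtained in the same way. $\Box$

\medskip
{\em Proof of Lemma \ref{LDet}.}
We use the following consequence of the Cartwright--Levinson theorem \cite[Lecture 17]{Lev}. If $F\not\equiv0$ is an entire function of exponential type at most $\lambda$ that is bounded on $\R$, then $F$ has at most $\lambda N/\pi+o(N)$ zeros in $[-N,0]$, counted with multiplicities.

{\em Step 1: decomposition.} Represent the arcs by intervals $\Delta_1,\dots,\Delta_J$ that partition an interval of length $2\pi$. Let $W_j$ be the value of $W$ on $\Delta_j$. Let $U_j$ be the smallest subspace containing $\widehat y(\xi)$ for a.e. $\xi\in\Delta_j$. Then $U_j\subset U\cap W_j$ and $U_1+\dots+U_J=U$.

Choose a basis in each $U_j$, and list all these vectors as $v_1,\dots,v_R$. Here $1\le R\le Jm$. We obtain $\widehat y=\sum_r g_rv_r$, where each scalar function $g_r$ is supported in one interval $\Delta_{j(r)}$. The functions belonging to the same interval are linearly independent, because $U_j$ is minimal. Since the intervals are disjoint, $g_1,\dots,g_R$ are linearly independent. Define entire functions
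$$f_r(z)=\frac1{2\pi}\int_{\Delta_{j(r)}}g_r(\xi)e^{iz\xi}d\xi,\qquad f=(f_1,\dots,f_R)^\top.$$
Let $L:\C^R\to U$ be the surjection $Lc=\sum_rc_rv_r$. Then $y(n)=Lf(n)$ for $n\in\Z$.

{\em Step 2: choice of shifts.} The vectors $f(n)$, $n\in\Z$, span $\C^R$. Otherwise a non-trivial linear combination of the $g_r$ would have all its Fourier coefficients equal to zero. Hence some determinant formed by $R$ integer shifts of $f$ is non-zero at $z=0$. So the shifts $f(\cdot+n)$, $n\in\Z$, span ${\cal F}^R$ over the field ${\cal F}$ of meromorphic functions.

Put $n_1=0$. Suppose that $f(\cdot+n_1),\dots,f(\cdot+n_l)$ are independent over ${\cal F}$ and that $l<R$. Their span cannot be invariant under the shifts by $\pm q$ for all $q\in Q$. Indeed, $Q$ generates $\Z$, so the span would then contain all integer shifts of $f$. Therefore we can choose $n_{l+1}=n_k\pm q$, with $k\le l$ and $q\in Q$, such that $f(\cdot+n_{l+1})$ lies outside this span. Continuing, we obtain
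$$D(z)=\det\bigl(f(z+n_1),\dots,f(z+n_R)\bigr)\not\equiv0.$$

{\em Step 3: the type of $D$.} Multiply the $r$th row by $e^{-i\mu_rz}$, where $\mu_r$ is the midpoint of $\Delta_{j(r)}$. This does not change the zeros of $D$. The resulting determinant is bounded on $\R$, and its exponential type is at most
$$\lambda=\frac12\sum_j\mes(\Delta_j)\dim U_j\le\pi\,\MM\dim(U\cap W).$$

{\em Step 4: the zeros of $D$.} Call an integer $n$ good if $V(n+n_l)=V(n)$ for all $l$. Each $n_l$ with $l>1$ differs from an earlier shift by $\pm q$ for some $q\in Q$. Hence the integers that are not good have density at most $(R-1)\delta$.

Let $n$ be good, and let $n+\max_ln_l\le n_0$. Then all the columns $f(n+n_l)$ lie in $L^{-1}(U\cap V(n))$. This subspace has codimension $\dim U-\dim(U\cap V(n))$ in $\C^R$. The determinant of a holomorphic matrix vanishes at a point to an order at least equal to the corank at that point. Hence the number of zeros of $D$ in $[-N,0]$ is at least
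$$N\bigl(\dim U-\MM\dim(U\cap V)-m(R-1)\delta\bigr)-o(N).$$
By Step 3, this number is at most $N\,\MM\dim(U\cap W)+o(N)$. Therefore $\rho(U)\ge-m(R-1)\delta\ge-Jm^2\delta$. $\Box$

\medskip
We need two more lemmas on sequences. Let $\KK$ be a family of patterns on $\Z$ with values in one finite set of subspaces. We define means for $\KK$ by taking the supremum over $V\in\KK$, as well as over the position of the averaging window, before passing to the limit. This defines the excess $\rho_\KK$. It also defines $\delta$-regularity of $\KK$, with one set $Q$ for the whole family.

\begin{lemma}\label{LStab}
Let $\KK$ be $\delta$-regular, and let $W$ be as in Lemma \ref{LDet}. If $\rho_\KK(U)<-2Jm^2\delta$ for all $U\ne\{0\}$, then the pairs $(V,W)$, $V\in\KK$, are stable with a common constant.
\end{lemma}

{\em Proof.} We use Beurling's method of weak limits. Add to $\KK$ all shifts of its members and all their pointwise limits. This does not change the means, since every finite piece of a new pattern occurs in an old one.

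Let $W^\e$ be equal to $E$ within distance $\e$ of the endpoints of the arcs, and equal to $W$ elsewhere. For small $\e$, it is constant on each of $2J$ arcs. Fix $\e>0$ so small that the assumed strict inequalities still hold with $W^{2\e}$ in place of $W$. Choose a scalar sequence $\phi$ such that $\phi(0)=1$ and $\widehat\phi$ is smooth and supported in $[-\e,\e]$.

We claim that there is $C$ such that
\begin{equation}\label{sup}
\sup_n|y(n)|\le C\sup_n\dist(y(n),V(n))
\end{equation}
for all $V\in\KK$ and all $y\in\ell_2$ with $\widehat y\in W^\e$ a.e. Suppose not. After shifts, we find $V^{(k)}\in\KK$ and such sequences $y^{(k)}$ with
$$|y^{(k)}(0)|=\sup_n|y^{(k)}(n)|=1,\qquad \sup_n\dist(y^{(k)}(n),V^{(k)}(n))\to0 .$$
Pass to a subsequence along which $V^{(k)}\to V\in\KK$ and $y^{(k)}\to y$ pointwise. Then $\phi y^{(k)}\to\phi y$ in $\ell_2$. The Fourier transform of $\phi y^{(k)}$ takes values in $W^{2\e}$, and hence so does that of $\phi y$. Also, $\phi(n)y(n)\in V(n)$ for all $n$, and $\phi(0)y(0)\ne0$. This contradicts Lemma \ref{LDet} for $(V,W^{2\e})$, so (\ref{sup}) holds.

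Now let $\widehat y\in W$ a.e. Apply (\ref{sup}) to $\phi(\cdot-j)y$. We get
$$|y(j)|^2\le C^2\sum_n|\phi(n-j)|^2\dist(y(n),V(n))^2.$$
Summation over $j$ completes the proof. $\Box$

\begin{lemma}\label{LNec}
Let $V$ and $W$ be patterns on $\Z$ and on the circle, forming a stable pair with a constant $C$. Then, for every $U\subset E$ and every block $Z$ of $N$ consecutive integers,
$$\frac1N\sum_{n\in Z}\dim(U\cap V(n))+\MM\dim(U\cap W)-\dim U\le\e_N,$$
where $\e_N\to0$, and $\e_N$ depends only on $C$, $W$, $U$, and $N$.
\end{lemma}

{\em Proof.} This is a comparison of traces in the manner of Landau \cite{La}. We work in $\ell_2(\Z;U)$. Let $P$ be the pointwise projection onto $U\ominus(U\cap V(n))$. Let $\Pi$ be the projection onto the sequences with $\widehat y\in U\cap W$ a.e. It is a convolution with a square summable matrix kernel $\kappa$, and $\tr\kappa(0)=\MM\dim(U\cap W)$.

Let $B=P\Pi$. Stability gives $\|\Pi y\|\le C\|By\|$. Hence the pseudo-inverse $A$ of $B$ satisfies $\|A\|\le C$ and $AB=\Pi$. Moreover, $BA$ is the orthogonal projection onto the range of $B$, so $BA\le P$. Let $\chi$ be multiplication by the indicator of $Z$, and let $\chi'=1-\chi$. Then
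$$\tr\chi\Pi\chi-\tr\chi P\chi\le\tr\chi(AB-BA)\chi=\tr\chi A\chi'B\chi-\tr\chi B\chi'A\chi .$$
Since $P$ commutes with $\chi$, the right side is at most $2C\sqrt{N\dim U}\,\|\chi'\Pi\chi\|_{HS}$. Finally,
$$\|\chi'\Pi\chi\|_{HS}^2=\sum_k\min(|k|,N)\,\|\kappa(k)\|_{HS}^2=o(N).$$
Division by $N$ gives the statement. $\Box$

\medskip
{\em Proof of Theorem \ref{ThStable}.}
Let $\KK=\{V_s\}_{s\in\R}$, and regard $W(\xi/\tau)$ as a pattern on the circle. By Proposition \ref{prop}(i), the pair $(V,W)$ is stable with a constant $C$ if and only if the pairs $(V_s,W(\cdot/\tau))$ are stable with this constant for a.e. $s$. Indeed, sufficiency follows by integration over $s\in[0,\tau)$. For necessity, take $x_s=\psi(s)y$, where $\psi\in L_2(0,\tau)$ is arbitrary and $y$ runs over a countable dense set of sequences with $\widehat y\in W(\cdot/\tau)$ a.e.

(i) Apply Lemma \ref{LNec} to $V_s$, average over $s\in[0,\tau)$, and let $N\to\infty$.

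(ii) If $W$ is constant, then its value has non-negative excess. So $W\equiv\{0\}$, and there is nothing to prove. Otherwise, let $J$ be the number of break points of $W$ per period, so that $J\tau=2\pi\nu(W)$.

If $V_s(n+1)\ne V_s(n)$, then $(s+n\tau,s+(n+1)\tau]$ contains a break point of $V$. Hence $\KK$ is $\delta$-regular with $Q=\{1\}$ and $\delta=\tau\nu(V)$. If this interval contains no break point, then $\dim(U\cap V)$ equals $\dim(U\cap V_s(n))$ on it. Hence $\rho_\KK(U)\le\rho(U)+m\delta$. Condition (\ref{margin}) reads $\rho(U)<-3Jm^2\delta$. It implies that $\rho_\KK(U)<-2Jm^2\delta$, and Lemma \ref{LStab} applies.

(iii) The number $\tau/a$ is irrational. By Weyl's theorem, the points $s+n\tau$ are equidistributed modulo $a$, uniformly in $s$. Therefore $\rho_\KK=\rho$.

For $\eta>0$, let $Q=\{q\in\Z:\dist(q\tau,a\Z)\le\eta\}$. This set generates a subgroup $g\Z$ with $g\ge1$. The points $(1+kg)\tau$, $k\in\Z$, are dense modulo $a$. So $Q$ contains a number of the form $1+kg$, and hence $g=1$. For $q\in Q$, the inequality $V(t+q\tau)\ne V(t)$ is possible only within distance $\eta$ of a break point. By equidistribution, $\KK$ is $\delta$-regular with $\delta=2\eta\nu(V)$. Since $\rho$ takes finitely many values, Lemma \ref{LStab} applies when $\eta$ is small.

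In both cases, the last statement of the theorem follows from Lemma \ref{LDet} applied to $x_s$ for a.e. $s$. $\Box$

\medskip
{\em Proof of Theorem \ref{ThExact}.}
All patterns in this proof are periodic, so $\MM$ is linear.

{\em Step 1: if $\rho(U)\le0$ for all $U$, then $\LL(V,W)=\{0\}$.} Let $0<\e<1/(2m)$. Approximate $V$ and $W$ by step patterns with the same periods, changing each on a set of density at most $\e^2$. The new excess satisfies $\rho'(U)\le2m\e^2$. Next, on a subinterval of relative length $\e$ in every interval of constancy within a period, replace the value of each pattern by $\{0\}$. For the resulting step patterns $V'',W''$ and for $U\neq\{0\}$,
$$\rho''(U)=(1-\e)\bigl(\rho'(U)+\dim U\bigr)-\dim U\le2m\e^2-\e<0.$$
By Theorem \ref{ThStable}(iii), $\LL(V'',W'')=\{0\}$. By Proposition \ref{prop}(iii), $\Dim\LL(V,W)\le2m(\e+\e^2)$. It remains to let $\e\to0$ and use Proposition \ref{prop}(ii).

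In the general case, let $F$ be any subspace at which $\rho$ is maximal.

{\em Step 2: all processes take values in $F$.} Let $p$ be the orthogonal projection of $E$ onto $E\ominus F$. Every subspace of $E\ominus F$ has the form $pU$ with $U\supset F$. For such $U$, we have $pU\cap pV=p(U\cap V)$, and this space has dimension $\dim(U\cap V)-\dim(F\cap V)$. The same holds for $W$. So the excess of $pU$ with respect to $(pV,pW)$ is
$$\rho(U)-\rho(F)\le0.$$
By Step 1, $\LL(pV,pW)=\{0\}$. Hence $px=0$ for all $x\in\LL(V,W)$, that is,
$$\LL(V,W)=\LL(F\cap V,F\cap W).$$

{\em Step 3: the equations are independent inside $F$.} Consider the patterns $V^\perp=F\ominus(F\cap V)$ and $W^\perp=F\ominus(F\cap W)$ in $F$. For $U\subset F$,
$$\dim\bigl((F\ominus U)\cap V^\perp\bigr)=\dim F-\dim U-\dim(F\cap V)+\dim(U\cap V),$$
and similarly for $W$. So the excess of $F\ominus U$ with respect to $(V^\perp,W^\perp)$ is again $\rho(U)-\rho(F)\le0$. By Step 1, $\LL(V^\perp,W^\perp)=\{0\}$. This means that, for a.e. $s$, the subspaces of $\ell_2(\Z;F)$ defined by $F\cap V_s$ and by $F\cap W(\cdot/\tau)$ have a dense sum. Now Step 2 and (\ref{kap}) give
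$$\Dim\LL(V,W)=\MM\dim(F\cap V)+\MM\dim(F\cap W)-\dim F=\rho(F).$$
This proves (\ref{main}).

{\em Step 4.} Let $U_*$ be the smallest subspace in which all processes from $\LL(V,W)$ take their values a.e. By Step 2, it is contained in every maximizing subspace. Formula (\ref{main}), applied to the patterns $U_*\cap V$ and $U_*\cap W$ in $U_*$, shows that $U_*$ contains a maximizing subspace. Hence $U_*$ is the smallest one. $\Box$

\medskip
{\em Proof of Theorem \ref{ThPart}.}
For a non-empty set $B\subset\{1,\dots,m\}$, let $H_B$ be the space of all $u\in E^0$ that are constant on $B$. By Condition \ref{cond}, each $V^0(t)$ is of this form. So is each $W^0(\om)$, with $B=\{1\}\cup\{d:\om\in G_d\}$. It therefore suffices to find $\PP$ such that $\dim U_\PP=\dim U$ and $\dim(U_\PP\cap H_B)\ge\dim(U\cap H_B)$ for all $B$.

Let $r=\dim U$, and let $l_d\in U^*$ be the restriction of the $d$th coordinate to $U$. These functionals span $U^*$, and $l_1=0$. Choose a basis $l_{d_1},\dots,l_{d_r}$ among them. Let $Y_j$ be the span of its first $j$ elements, with $Y_0=\{0\}$. Let $\PP$ consist of the $r+1$ classes
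$$\{d:\ l_d=0\}\qquad\hbox{and}\qquad\{d:\ l_d\in Y_j\setminus Y_{j-1}\},\quad j=1,\dots,r.$$
Functionals taken from distinct classes are affinely independent. Suppose that $B$ meets $k$ classes. The codimension of $U\cap H_B$ in $U$ is the affine dimension of $\{l_d:d\in B\}$, so it is at least $k-1$. The codimension of $U_\PP\cap H_B$ in $U_\PP$ is exactly $k-1$. $\Box$

\medskip
{\em Proof of Corollary \ref{CTree}.}
Condition \ref{cond} holds, and
$$\MM\dim(U_\PP\cap V^0)=|\PP|-1-c(\PP),\qquad \MM\dim(U_\PP\cap W^0)=\beta(|\PP|-1).$$
The statement follows from Theorems \ref{ThExact} and \ref{ThPart}. $\Box$

\medskip
{\em Proof of Corollary \ref{COpt}.}
Let $\gamma$ be the sum of the densities of the gaps. Since $\dim V^0(t)=e(t)$, we have $\rho(E^0)=\MM e-\gamma$. So uniqueness requires $\gamma\ge\MM e$.

For $d\ge2$, let $G_d$ be the set of all $\om$ such that $d$ is the smallest index on its edge over the time $t=a\om/b$. These sets are $b$-periodic, and $\gamma=\MM e$. Moreover, $V^0(t)\cap W^0(bt/a)=\{0\}$ for all $t$. Hence
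$$\dim(U\cap V^0(t))+\dim(U\cap W^0(bt/a))\le\dim U .$$
Averaging gives $\rho(U)\le0$, and Theorem \ref{ThExact} gives uniqueness.

Now take any gaps that attain the minimum, and let $K_s$ correspond to $(V_\TT,W_G)$. For this pair, the excess of $\C^m$ is $(\MM e+1)+(m-\gamma)-m=1$. So the family $\{K_s\}$ has dimension at least $1$. By uniqueness, $K_s\cap\ell_2(\Z;E^0)=\{0\}$ for a.e. $s$. By (\ref{kap}), $K_s+\ell_2(\Z;E^0)$ is dense in $\ell_2(\Z;\C^m)$ for a.e. $s$. Therefore a process $(g,0,\dots,0)$ that is orthogonal to $\LL(V_\TT,W_G)$ must vanish. This is the required density. $\Box$

\medskip
{\em Proof of Theorems \ref{ThSamp} and \ref{ThComp}.}
In Theorem \ref{ThSamp}, put $y(n)=(0,x_2(n\tau),\dots,x_m(n\tau))$. By the classical sampling theorem, $y$ runs over all sequences in $\ell_2$ with $\widehat y(\xi)\in W^0(\xi/\tau)$ a.e., and $\tau\|y\|^2=\sum_{d\ge2}\|x_d\|^2$. As with (\ref{rec}), estimate (\ref{samp}) is equivalent to stability of the pair formed by $V^0(n\tau)$ and $W^0(\xi/\tau)$. The proof of Theorem \ref{ThStable}(iii) shows that this pair has excess $\rho$ and that its first pattern is $\delta$-regular for every $\delta>0$. The statements now follow from Lemmas \ref{LDet}, \ref{LStab}, and \ref{LNec}.

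In Theorem \ref{ThComp}, let $y$ be the sequence of Fourier coefficients of $(0,x_2,\dots,x_m)$. Then $\widehat y(\xi)$ is the value of this process at $-\xi$. By the symmetry noted in Remark \ref{RSym}, the estimate is equivalent to stability of the pair formed by the pattern $W^0(n)$ on $\Z$ and the pattern $V^0(-\xi)$ on the circle. Since the period of $W^0$ is irrational, the same argument applies. $\Box$

\section{Conclusions and future research}\label{SecC}
For periodic graphs and periodic gaps, with $ab/(2\pi)$ irrational, formula (\ref{main}) settles the problem of uniqueness of recovery from a single branch. The answer depends only on how often each combination of gluings and each combination of gaps occurs. It does not depend on the positions or the regularity of the sets. The topology enters through the subspaces $U$ and, in the simplest case, through packings of spanning trees.

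Several questions remain. Our method needs one of the two patterns to be periodic, and it would be useful to know whether a condition like (\ref{margin}) suffices when neither is. The constants in Theorem \ref{ThStable} come from a compactness argument and are not explicit. At the critical value of the excess, we prove uniqueness but do not decide stability. Finally, gluing with delays, which is allowed in \cite{D22} and describes loops with sides of unequal length, is not covered here. We expect that the constant subspaces $U$ must then be replaced by subspaces that depend on the frequency.

\end{document}
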